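\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On Lossy Compression of Directed Graphs with Independent Edges: Entropy Minus a Random Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bustin and Shayevitz proposed to compress a directed graph so that every vertex suffers few errors. We determine the resulting rate-distortion function for all random directed graphs with independent edges. Suppose that each of the $n$ vertices is allowed $k$ wrong outgoing and $k$ wrong incoming edges. The optimal description length is then the entropy of the graph minus the expected weight of a heaviest $k$-matching under logistic edge weights, up to $O(n\log(k+2))$. The implied constant depends only on the permitted failure probability, so the result holds at every density and every distortion level. Shannon's mutual information formula gives the matching term up to a relative error $O(k^{-1/2})$, but it can miss the order of the rate. For the directed Erd\H{o}s--R\'enyi graph with mean degree one and $k=1$ it is zero, whereas the optimal length is $(0.4559\ldots+o(1))\,n\log n$. A linear programming version of our formula holds for $N$ independent bits under any $m$ overlapping Hamming constraints, with an error of $O(m\log N)$ in the expected length.
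\end{abstract}

\section{Introduction} \label{sec:intro}

Lossy compression trades the length of a description against its accuracy. For a long memoryless sequence with one distortion constraint, the best trade is given by a minimum of mutual information \cite{berger,ck}. By the law of large numbers, it hardly matters whether that constraint is imposed on average or with high probability. For a graph it is natural to ask that the neighborhood of \emph{every} vertex be reproduced well. There are then many constraints, and they overlap. In a sparse graph each of them sees only a handful of edges, so nothing averages out.

The information theory of graphs has mostly dealt with lossless compression. Choi and Szpankowski \cite{choi} found the entropy of unlabeled Erd\H{o}s--R\'enyi graphs, and Delgosha and Anantharam \cite{da} built universal codes for sparse graphs that converge locally. Lossy compression has been studied under a constraint on the total number of wrong edges, for instance for the stochastic block model \cite{sbm}. Such a constraint allows the neighborhoods of some vertices to be lost completely.

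Bustin and Shayevitz \cite{bs17,bs} introduced the local distortion measure that rules this out. They defined a worst-case and a probabilistic rate-distortion function for it, and developed a method of types based on degree sequences and on the enumeration results of Barvinok \cite{barvinok}. Their upper and lower bounds do not meet. Moreover, the converse in \cite{bs} needs degrees of order at least $\sqrt{n\log n}$, and edge odds that factor into a row term and a column term. The removal of the latter restriction is raised there as a problem.

We determine the probabilistic function for arbitrary independent edges. If $k$ errors are allowed in each row and each column of the adjacency matrix, then for any fixed failure probability
\begin{align} \label{eq:informal}
\text{optimal description length}=\text{entropy}-\Ex\big[\text{weight of a heaviest $k$-matching}\big]+O(n\log(k+2)).
\end{align}
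The weights are described in Definition \ref{dfn:matching}, and the precise statement is Theorem \ref{thm:main}. The order of the error is attained when $k$ is large. It is also small enough for \eqref{eq:informal} to be informative at bounded mean degree, where the entropy is typically of order $n\log n$.

The answer differs from the mutual information that one might expect. Shannon's formula is what results if the matching has to obey the degree constraints only on average. We bound the difference between the two and show that it can dominate. For Erd\H{o}s--R\'enyi graphs with $k=1$, Shannon's formula has the wrong leading term at every constant mean degree. For constant edge probability $p<1/2$ and $k=\lfloor pn\rfloor$ it gives $O(n)$, whereas the optimal length is of order $n^{3/2}$.

The proof lets the Lagrange multipliers of the constraints depend on the graph being compressed. The obstacle is the cost of this dependence, since describing $2n$ real numbers to polynomial accuracy takes order $n\log n$ bits. We avoid describing them by extending the basic inequality of the method of types to arbitrary monotone families of distributions. This yields a description length for each individual graph. We then compare its mean with the matching problem, one edge at a time.

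\subsection{Paper Structure}
The rest of this section fixes notation and defines the matching value. Section \ref{sec:setting} states the compression problem, and Section \ref{sec:known} collects the known results that we use. Section \ref{sec:types} extends the method of types to monotone families. Section \ref{sec:info} studies the description length of an individual graph. The covering lemma, the rate-distortion theorem and its consequences are in Section \ref{sec:rd}, and Section \ref{sec:summary} concludes. Three technical proofs are deferred to the Appendix.

\subsection{Notation}
Logarithms are natural, $H(\cdot)$ is entropy, $H_b$ is the binary entropy function, and $x^+=\max\{x,0\}$. Inequalities between vectors are coordinatewise. The letter $C$ denotes absolute constants, and $C_\varepsilon$ constants that depend only on $\varepsilon$.

A directed graph on $[n]=\{1,\ldots,n\}$, $n\ge2$, may have loops. We identify it with a subset of $E=[n]^2$ and with the indicator vector of that subset, and write $\oplus$ for symmetric difference. A \emph{line} is a row or a column of the adjacency matrix, regarded as a subset of $E$, and $V$ is the set of lines. For $x\in\mathbb{R}^E$ let
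\begin{align}
T_x(v)=\sum_{e\in v}x_e,\qquad v\in V.
\end{align}
Thus $T_\G$ lists the out-degrees and in-degrees of $\G$. It is the \emph{edge-type} of \cite{bs}. We write $\F\sim\{p_e\}$ for a random graph that contains each edge $e$ independently with probability $p_e$, and $P$ for its law.

We call the above the \emph{directed setting}. Most arguments also apply in the \emph{general setting}, where $E$ is any set of $N\ge2$ elements and $V$ is any family of $m\ge1$ subsets of $E$. We keep the words edge, line and graph there. The directed setting has $N=n^2$ and $m=2n$. Undirected graphs and hypergraphs are other instances. Statements refer to the general setting unless we say otherwise.

\subsection{Main Definition - Matching Value}
A \emph{budget} is a vector $k\in\{0,\ldots,N\}^V$. Its average is $\bar k=\frac1m\sum_vk_v$.

\begin{dfn} \label{dfn:matching}
Let $\F\sim\{p_e\}$. Take independent variables $Y_e$, uniform on $(0,1)$, and put
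\begin{align}
w_e=\log\frac{1-Y_e}{Y_e},\qquad \F_Y=\big\{e: Y_e<\min\{p_e,1-p_e\}\big\}.
\end{align}
The \emph{matching value} of $\F$ at budget $k$ is $\Gamma(\F,k)=\Ex W$, where
\begin{align} \label{eq:primal}
W=\max\Big\{\sum_e w_ex_e:\ x\in[0,1]^E,\ x_e=0\text{ for }e\notin\F_Y,\ T_x\le k\Big\}.
\end{align}
\end{dfn}

In the directed setting the constraints are totally unimodular \cite{schrijver}. Hence $W$ is the largest weight of a \emph{$k$-matching} of $\F_Y$, that is, of a subgraph $\Z\subseteq\F_Y$ with $T_\Z\le k$. The weights are standard logistic variables, and
\begin{align} \label{eq:logistic}
\Pr(w_e>t)=\frac1{1+\ee^t},\qquad \Ex(w_e-t)^+=\log(1+\ee^{-t}),\qquad \Ex\big[w_e\one(Y_e<a)\big]=H_b(a).
\end{align}
In particular, the expected total weight of $\F_Y$ is $H(\F)$. So in the directed setting $H(\F)-\Gamma(\F,k)$ is the expected least weight of a set of edges whose removal turns $\F_Y$ into a $k$-matching.

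\section{Compression - Problem Setting} \label{sec:setting}

The distortion measure of \cite{bs} is $d(\G,\HH)=\frac1n\max_vT_{\G\oplus\HH}(v)$. We allow each line its own budget. The acceptable reconstructions of $\G$ then form the ball
\begin{align}
B(\G)=\{\HH:\ T_{\G\oplus\HH}\le k\}.
\end{align}
The requirement $d(\G,\HH)\le D$ corresponds to the constant budget $k_v=\lfloor Dn\rfloor$. We consider two kinds of codes.

\begin{dfn}[Fixed length]
For $0<\varepsilon<1$, let $M(\F,k,\varepsilon)$ be the least size of a set $\mathfrak{C}$ of graphs such that $\Pr\big(B(\F)\cap\mathfrak{C}=\emptyset\big)\le\varepsilon$.
\end{dfn}

The probabilistic graph rate-distortion function of \cite{bs} is $R_n^\F(D,\varepsilon)=n^{-2}\log M(\F,\lfloor Dn\rfloor,\varepsilon)$.

\begin{dfn}[Variable length]
Let $\ell(\F,k)$ be the minimum of $H(g(\F))$ over all maps $g$ with $g(\G)\in B(\G)$ for every $\G$.
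\end{dfn}

Up to one bit, this is the least expected length of a prefix code that never exceeds the budget.

Two normalizations leave $M$, $\ell$, $H(\F)$ and $\Gamma$ unchanged. We may complement all edges with $p_e>1/2$, both in the source and in the reconstructions. We may then delete from $E$ the edges with $p_e=0$. Hence \emph{we assume from now on that $0<p_e\le1/2$}, with $|E|\le N$. We realize $\F$ as $\F_Y$. With
\begin{align}
\theta_e=\log\frac{1-p_e}{p_e}\ge0
\end{align}
this reads $\F=\{e:w_e>\theta_e\}$.

\section{Relevant Results from the Literature} \label{sec:known}

If the budget only has to be met on average, the classical theory applies. Let $I(\F,k)$ be the minimum of the mutual information $I(\F;\hat\F)$ subject to $\Ex T_{\F\oplus\hat\F}\le k$. The rate-distortion function of a Bernoulli variable and the independence of the edges give the following.

\begin{thm}[Shannon, see \cite{berger}] \label{thm:shannon}
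$I(\F,k)=H(\F)-\Gamma_0(\F,k)$, where
\begin{align} \label{eq:gamma0}
\Gamma_0(\F,k)=\max\Big\{\sum_eH_b(\delta_e):\ 0\le\delta_e\le p_e,\ T_\delta\le k\Big\}.
\end{align}
\end{thm}

With a single constraint, the cost of describing an individual realization is governed by its tilted information, as shown by Kontoyiannis \cite{kont} and by Kostina and Verd\'u \cite{kv}. The quantity of Section \ref{sec:info} is a tilted information maximized over all multipliers. Our passage from it to code sizes follows those works.

Logistic weights were used for counting by Barvinok and Samorodnitsky \cite{bsam}. They showed that the logarithm of the size of a set family is at most the expected weight of its heaviest member. This is closely related to the case $p_e\equiv1/2$ of our problem, where compression reduces to estimating the size of a ball. For a non-uniform source the size of a ball no longer determines the rate.

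Gurvits \cite{gurvits} and Br\"and\'en, Leake and Pak \cite{blp} bounded the number of matrices with given margins by extracting the coefficients of a polynomial one variable at a time. We use their method for Lemma \ref{lem:rounding}(a). A polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part.

\begin{lem}[{\cite[Lemma 2.4]{wagner}}] \label{lem:stable}
Differentiating a stable polynomial in one variable, or fixing one variable at a real value, gives a stable polynomial or the zero polynomial.
\end{lem}

The last result is needed only for an example. Karp and Sipser proved its non-bipartite form. The bipartite form follows because the matching ratio is determined by the local weak limit \cite{bls}.

\begin{thm}[\cite{ks,bls}] \label{thm:ks}
Fix $c>0$. Let $\alpha$ be the smallest root of $x=c\exp(-c\,\ee^{-x})$, and let $\beta=c\,\ee^{-\alpha}$. A largest matching of the random bipartite graph with $n+n$ vertices and edge probability $c/n$ has expected size $(\nu(c)+o(1))n$, where
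\begin{align}
\nu(c)=2-\frac{\alpha+\beta+\alpha\beta}{c}.
\end{align}
\end{thm}

\section{Method of Types for Monotone Families} \label{sec:types}

Fix a budget $k$. A \emph{multiplier} is a vector $\lambda\in[0,\infty]^V$ whose infinite coordinates are exactly those with $k_v=0$. For an edge $e$ we put $\lambda_e=\sum_{v\ni e}\lambda_v$. An edge on a line of budget zero is called \emph{frozen}, and it always has $\lambda_e=\infty$. We use the conventions $0\cdot\infty=0$, $\ee^{-\infty}=0$ and $0^0=1$.

\subsection{Monotone Families}

In the usual method of types the probability of an object depends only on its type. The distributions that arise below do not have this property. What they do have is that the probability of each edge $e$ is monotone in $\lambda_e$, and this turns out to be enough. The underlying observation is familiar from discrete tomography, where it shows that additive sets are determined by their projections \cite{flrs}.

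\begin{lem} \label{lem:unique}
Let $f_e:[0,\infty]\to\mathbb{R}$ be non-increasing functions, and write $f(\lambda)=(f_e(\lambda_e))_{e\in E}$. If two multipliers satisfy $T_{f(\lambda)}=T_{f(\mu)}$, then $f(\lambda)=f(\mu)$.
\end{lem}
\begin{IEEEproof}
The vector $x=f(\lambda)-f(\mu)$ vanishes on frozen edges and has $T_x=0$. Therefore
\begin{align}
\sum_{e\text{ not frozen}}(\mu_e-\lambda_e)x_e=\sum_{v:\,k_v>0}(\mu_v-\lambda_v)T_x(v)=0.
\end{align}
By monotonicity each term on the left is non-negative, and it is positive if $x_e\ne0$.
\end{IEEEproof}

\begin{cor} \label{cor:type}
Let $g_e:[0,\infty]\to[0,1]$ be non-increasing, and let $P_\lambda$ be the law of the random graph with independent edges of probabilities $g_e(\lambda_e)$. For every edge-type $\kappa$,
\begin{align}
\sum_{\Z:\,T_\Z=\kappa}\ \sup_\lambda P_\lambda(\Z)\le1.
\end{align}
\end{cor}
\begin{IEEEproof}
Take independent uniform variables $U_e$, and let $\Z_\lambda=\{e:U_e<g_e(\lambda_e)\}$. This graph has law $P_\lambda$. Choose any multiplier $\lambda(\Z)$ for each $\Z$ of type $\kappa$. By Lemma \ref{lem:unique} the events $\{\Z_{\lambda(\Z)}=\Z\}$ are pairwise disjoint, so their probabilities sum to at most one.
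\end{IEEEproof}

In the language of universal coding, each edge-type class contributes at most one to the Shtarkov sum \cite{shtarkov} of the family. No bound on the multipliers and no smoothness of the $g_e$ is needed.

\subsection{Meeting the Budget Exactly}

We also need a lower bound on the probability that independent errors use up the budget exactly. Let $z\in[0,1]^E$ satisfy $T_z\le k$. Call $x\in[0,1]^E$ \emph{faithful} to $z$ if
\begin{itemize}
\item $T_x\le k$, and $T_x(v)=k_v$ whenever $T_z(v)=k_v$;
\item $x_e=z_e$ whenever $z_e\in\{0,1\}$.
\end{itemize}
Put $\omega(x)=\prod_ez_e^{x_e}(1-z_e)^{1-x_e}$. For a graph $x$ this is its probability under the edge probabilities $z$.

\begin{lem} \label{lem:rounding}
There are a set $J$ of at most $r$ edges and a set $\mathcal{X}$ of faithful vectors, whose restrictions to $E\setminus J$ are distinct zero-one vectors, such that $\sum_{x\in\mathcal{X}}\omega(x)\ge\gamma$. Here
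\begin{enumerate}
\item[(a)] in the directed setting, $r=0$ and $\gamma=\prod_v\frac1{3(k_v+1)}$;
\item[(b)] in the general setting, $r=m$ and $\gamma=\frac12(8N^2)^{-m}$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:rounding}.
\end{IEEEproof}

\section{The Local Information of a Graph} \label{sec:info}

For $t\in[0,\infty]$ define the non-increasing functions
\begin{align}
D_e(t)=\frac1{1+\ee^{\max\{t,\theta_e\}}},\qquad \phi_e(t)=-\log(1-D_e(t))=\log\big(1+\ee^{-\max\{t,\theta_e\}}\big).
\end{align}
The number $D_e(t)\le p_e$ is the optimal error probability of edge $e$ when an error costs $t$ nats.

\begin{dfn} \label{dfn:info}
For a graph $\G$ and a multiplier $\lambda$ let
\begin{align}
L_\G(\lambda)=\sum_vk_v\lambda_v+\sum_{e\in E}\phi_e(\lambda_e)+\sum_{e\in\G}(\theta_e-\lambda_e)^+.
\end{align}
The \emph{saving} of $\G$ is $S(\G)=\min_\lambda L_\G(\lambda)$. Its \emph{local information} is
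\begin{align}
\jmath(\G)=\log\frac1{P(\G)}-S(\G).
\end{align}
\end{dfn}

The function $L_\G$ need not be convex. It is continuous and coercive in the finite coordinates of $\lambda$, so its minimizers form a non-empty compact set. The next lemma is the basis of the converse.

\begin{lem} \label{lem:ball}
For every graph $\HH$,
\begin{align}
\sum_{\G\in B(\HH)}P(\G)\,\ee^{\jmath(\G)}\le\prod_v(k_v+1).
\end{align}
\end{lem}
\begin{IEEEproof}
Let $\G\in B(\HH)$ and $\Z=\G\oplus\HH$. Since $T_\Z\le k$, we have $\sum_vk_v\lambda_v\ge\sum_{e\in\Z}\lambda_e$. Hence $\ee^{-L_\G(\lambda)}\le\prod_ea_e(\Z_e,\lambda_e)$, where
\begin{align}
a_e(b,t)=\exp\big(-bt-\phi_e(t)-(\HH_e\oplus b)(\theta_e-t)^+\big),\qquad b\in\{0,1\}.
\end{align}
Substituting the definitions gives
\begin{align}
\big(a_e(1,t),\,a_e(0,t)\big)=
\begin{cases}
\big((1-p_e)\ee^{-t},\ p_e\ee^{t}\big) & \text{if } e\in\HH\text{ and }t<\theta_e,\\
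\big(D_e(t),\ 1-D_e(t)\big) & \text{otherwise.}
\end{cases}
\end{align}
The function $(1-p_e)\ee^{-t}+p_e\ee^t$ is convex and equals one at $t=0$ and at $t=\theta_e$. So $a_e(0,t)\le1-a_e(1,t)$ in both cases. The two expressions for $a_e(1,t)$ agree at $t=\theta_e$, so $g_e(t)=a_e(1,t)$ is non-increasing. In the notation of Corollary \ref{cor:type},
\begin{align}
P(\G)\,\ee^{\jmath(\G)}=\max_\lambda\ee^{-L_\G(\lambda)}\le\sup_\lambda P_\lambda(\Z).
\end{align}
Now apply that corollary to each of the at most $\prod_v(k_v+1)$ types $\kappa\le k$.
\end{IEEEproof}

The second lemma connects the local information with the matching value.

\begin{lem} \label{lem:mean}
We have $\mathrm{Var}\,\jmath(\F)\le N$ and
\begin{align} \label{eq:mean}
\Gamma(\F,k)\le\Ex S(\F)\le\Gamma(\F,k)+2m.
\end{align}
\end{lem}
\begin{IEEEproof}
Adding an edge $e$ to $\G$ raises $\log(1/P(\G))$ by $\theta_e$, and raises $S(\G)$ by an amount in $[0,\theta_e]$. The Efron--Stein inequality \cite{blm} therefore bounds the variance by $\sum_ep_e(1-p_e)\theta_e^2$. Each term equals $\theta_e^2/(2\cosh(\theta_e/2))^2\le1$.

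For \eqref{eq:mean}, linear programming duality applied to \eqref{eq:primal} gives
\begin{align}
W=\min_\lambda\tilde L(\lambda),\qquad \tilde L(\lambda)=\sum_vk_v\lambda_v+\sum_{e\in\F}(w_e-\lambda_e)^+.
\end{align}
Since $\F=\{e:w_e>\theta_e\}$, we have
\begin{align} \label{eq:xi}
L_\F(\lambda)-\tilde L(\lambda)=\sum_{e\in E}\xi_e(\lambda_e),\qquad \xi_e(t)=\phi_e(t)-\big(w_e-\max\{t,\theta_e\}\big)^+.
\end{align}
By \eqref{eq:logistic}, $\Ex\xi_e(t)=0$ for every fixed $t$. We have to control the bias that appears when $\lambda$ depends on the weights. If $e$ is frozen or lies on no line, then $\lambda_e$ is a constant and there is no bias. We ignore such edges below.

\emph{Lower bound.} Let $\lambda$ be the lexicographically smallest minimizer of $L_\F$. By \eqref{eq:xi}, $S(\F)\ge W+\sum_e\xi_e(\lambda_e)$. Fix $e$ and condition on all other weights. Let $a$ and $b$ be the values of $\max\{\lambda_e,\theta_e\}$ when $e\notin\F$ and when $e\in\F$, respectively.

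We claim that $b\ge a$. This is clear if $a=\theta_e$. If $a>\theta_e$, then inserting $e$ adds to the objective a non-negative term that vanishes at the chosen minimizer. The new set of minimizers is a subset of the old one and still contains that point. So the choice is unchanged, and $b=a$.

For every value of $w_e$, the term subtracted in $\xi_e(\lambda_e)$ equals $(w_e-b)^+$. The conditional mean of $\xi_e(\lambda_e)$ is thus
\begin{align}
(1-p_e)\phi_e(a)+p_e\phi_e(b)-\phi_e(b)=(1-p_e)\big(\phi_e(a)-\phi_e(b)\big)\ge0.
\end{align}
Hence $\Ex S(\F)\ge\Ex W$.

\emph{Upper bound.} Fix $\eta>0$. Now let $\lambda$ be the unique minimizer of $\tilde L(\lambda)+\eta\|\lambda\|^2$, where the Euclidean norm is taken over the finite coordinates. Any minimizer $\mu$ of $\tilde L$ has $\|\mu\|\le\sum_vk_v\mu_v\le W$. Therefore
\begin{align} \label{eq:upperS}
S(\F)\le L_\F(\lambda)\le W+\eta W^2+\sum_e\xi_e(\lambda_e).
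\end{align}
Again fix $e$ and condition on the other weights. Remove the term of $e$ from the regularized objective, and let $\psi(t)$ be the minimum of what remains subject to $\lambda_e=t$. The function $\psi$ is strictly convex and superlinear on $[0,\infty)$. Let $a_0\le b_0$ be the minimizers of $\psi(t)$ and of $\psi(t)-t$.

If $w_e\le\theta_e$, then $\lambda_e=a_0$. Otherwise $\lambda_e$ minimizes $\psi(t)+(w_e-t)^+$, so it is the median of $a_0$, $w_e$ and $b_0$. Put $a=\max\{a_0,\theta_e\}$ and $b=\max\{b_0,\theta_e\}$. In both cases $\max\{\lambda_e,\theta_e\}$ is the median of $a$, $w_e$ and $b$. It follows that $\xi_e(\lambda_e)\le\phi_e(a)-(w_e-b)^+$. Since $D_e\le1/2$, the conditional mean of $\xi_e(\lambda_e)$ is at most
\begin{align}
\phi_e(a)-\phi_e(b)\le2\big(D_e(a)-D_e(b)\big)=2\Pr(a<w_e<b).
\end{align}
If $a<w_e<b$, then $\lambda_e=w_e$. Summing over the edges gives
\begin{align}
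\sum_e\Ex\xi_e(\lambda_e)\le2\,\Ex\big|\{e:\lambda_e=w_e\}\big|.
\end{align}
On any $m+1$ non-frozen edges, the numbers $\lambda_e$ satisfy a fixed non-trivial linear relation, whatever the multiplier. The weights satisfy that relation with probability zero. So almost surely at most $m$ edges have $\lambda_e=w_e$. Take expectations in \eqref{eq:upperS}, note that $\Ex W^2<\infty$, and let $\eta\to0$.
\end{IEEEproof}

\section{Rate-Distortion} \label{sec:rd}

We begin with a covering lemma. It provides one distribution of codewords under which the ball around each graph $\G$ has probability not much smaller than $\ee^{-\jmath(\G)}$.

\begin{lem}[Covering Lemma] \label{lem:cover}
There are a probability distribution $Q$ on graphs and a function $\Delta\ge0$ such that
\begin{align}
\log\frac1{Q(B(\G))}\le\jmath(\G)+\Delta(\G)\qquad\text{for every }\G.
\end{align}
In the directed setting one can take $\Ex\Delta(\F)\le Cn\log(2+\bar k)$. In the general setting one can take $\Delta\le Cm\log N$.
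\end{lem}
\begin{IEEEproof}
Let $q_e(t)=(p_e-D_e(t))/(1-2D_e(t))$ if $p_e<1/2$, and let $q_e(t)=1/2$ if $p_e=1/2$. This function is continuous and non-decreasing. It takes values in $[0,p_e]$ and satisfies
\begin{align} \label{eq:conv}
q_e(1-D_e)+(1-q_e)D_e=p_e.
\end{align}
Let $Q_\lambda$ be the law of the graph with independent edges of probabilities $q_e(\lambda_e)$. By \eqref{eq:conv}, flipping each bit of a sample from $Q_\lambda$ independently with probability $D_e(\lambda_e)$ produces a sample from $P$.

\emph{Step 1: a multiplier for each graph.} Fix $\G$. Given that the result of the flips is $\G$, the probability that $e$ was flipped is $z_e(\lambda_e)$, where
\begin{align} \label{eq:z}
z_e(t)=\frac{D_e(t)(1-q_e(t))}{p_e}\quad\text{if }e\in\G,\qquad z_e(t)=\frac{D_e(t)q_e(t)}{1-p_e}\quad\text{if }e\notin\G.
\end{align}
These functions are continuous and at most $\ee^{-t}/p_e$. So the function
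\begin{align}
\lambda\mapsto\sum_vk_v\lambda_v+\sum_e\int_{\lambda_e}^\infty z_e(t)\,dt
\end{align}
is continuously differentiable and coercive in the finite coordinates. Fix a minimizer $\lambda^\G$ and write $z_e=z_e(\lambda^\G_e)$. The first-order conditions say that
\begin{align} \label{eq:kkt}
T_z\le k,\qquad T_z(v)=k_v\ \text{ whenever }\lambda^\G_v>0.
\end{align}
On lines of budget zero this holds because frozen edges have $z_e=0$.

\emph{Step 2: the ball is likely under $Q_{\lambda^\G}$.} In this step $\lambda=\lambda^\G$ and $D_e=D_e(\lambda_e)$. Let $P_e$ and $Q_e$ be the marginals of $P$ and $Q_\lambda$ on the edge $e$. Equations \eqref{eq:conv} and \eqref{eq:z} give
\begin{align}
P_e(\G_e)\,z_e=D_e\,Q_e(1-\G_e),\qquad P_e(\G_e)(1-z_e)=(1-D_e)\,Q_e(\G_e).
\end{align}
Take $J$ and $\mathcal{X}$ from Lemma \ref{lem:rounding}, and let $x\in\mathcal{X}$. Raising the two identities to the powers $x_e$ and $1-x_e$ and multiplying over all edges gives
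\begin{align} \label{eq:bayes}
P(\G)\,\omega(x)=\prod_eD_e^{x_e}(1-D_e)^{1-x_e}\cdot\prod_eQ_e(1-\G_e)^{x_e}Q_e(\G_e)^{1-x_e}.
\end{align}
The negative logarithm of the first product is
\begin{align}
\sum_e\phi_e(\lambda_e)+\sum_ex_e\lambda_e+\sum_ex_e(\theta_e-\lambda_e)^+.
\end{align}
By \eqref{eq:kkt} and faithfulness, $\sum_ex_e\lambda_e=\sum_vk_v\lambda_v$. If $\lambda_e<\theta_e$, then $D_e=p_e$ and $q_e(\lambda_e)=0$, so $z_e=\G_e$ and hence $x_e=\G_e$. The first product is therefore exactly $\ee^{-L_\G(\lambda)}\le\ee^{-S(\G)}$.

The second product is at most the $Q_\lambda$-probability of agreeing with $\G\oplus x$ outside $J$. These events are disjoint for distinct $x\in\mathcal{X}$. A graph in such an event falls in $B(\G)$ once it is reset to agree with $\G$ on $J$. Let $B_r(\G)$ be the set of graphs within Hamming distance $r$ of $B(\G)$. Summing \eqref{eq:bayes} over $\mathcal{X}$ gives
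\begin{align} \label{eq:step2}
Q_{\lambda^\G}\big(B_r(\G)\big)\ge\gamma\,\ee^{-\jmath(\G)}.
\end{align}

\emph{Step 3: one distribution for all multipliers.} For $\kappa\in[0,\infty)^V$ let $\pi(\kappa)=\prod_v(2+\kappa_v)^{-2}$. This function is convex and decreasing, and its sum over the integer points is less than one. Put $s_v(\lambda)=\sum_{e\in v}D_e(\lambda_e)$. We claim that
\begin{align} \label{eq:mixture}
\sum_\HH\sup_\lambda\ Q_\lambda(\HH)\,\pi(s(\lambda))\le1.
\end{align}
Take independent uniform variables $U_e$, and put $\mathcal{A}=\{e:U_e<p_e\}$ and $\HH_\lambda=\{e:U_e<q_e(\lambda_e)\}\subseteq\mathcal{A}$. Given $\HH_\lambda=\HH$, an edge $e\notin\HH$ lies in $\mathcal{A}$ with probability
\begin{align}
\frac{p_e-q_e}{1-q_e}=D_e\,\frac{1-2q_e}{1-q_e}\le D_e,
\end{align}
where all functions are evaluated at $\lambda_e$. By Jensen's inequality,
\begin{align} \label{eq:jensen}
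Q_\lambda(\HH)\,\pi(s(\lambda))\le\Ex\big[\one(\HH_\lambda=\HH)\,\pi(T_{\mathcal{A}\setminus\HH})\big].
\end{align}
Choose any multiplier $\lambda(\HH)$ for each $\HH$. For fixed $U$, the indicator of $e\in\mathcal{A}\setminus\HH_\lambda$ is non-increasing in $\lambda_e$. By Lemma \ref{lem:unique}, the graphs $\HH$ with $\HH_{\lambda(\HH)}=\HH$ have pairwise distinct types $T_{\mathcal{A}\setminus\HH}$. So the right-hand sides of \eqref{eq:jensen} sum to at most one, which proves \eqref{eq:mixture}.

It follows that some probability distribution $Q^0$ satisfies $Q^0\ge\pi(s(\lambda))\,Q_\lambda$ for all $\lambda$. Let $Q$ be the law of a sample from $Q^0$ in which a uniformly chosen set of at most $r$ edges is flipped. There are at most $(N+1)^r$ such sets. By \eqref{eq:step2}, the inequality of the lemma holds with
\begin{align}
\Delta(\G)=\log\frac1\gamma+r\log(N+1)+2\sum_v\log\big(2+s_v(\lambda^\G)\big).
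\end{align}

\emph{Step 4: the size of $\Delta$.} In the general setting $s_v\le N$, so $\Delta\le Cm\log N$. In the directed setting $r=0$, and we show in Appendix \ref{app:mass} that
\begin{align} \label{eq:mass}
\Ex\sum_eD_e(\lambda^\F_e)\le n(8\bar k+15).
\end{align}
Each edge lies on two of the $2n$ lines. The concavity of the logarithm therefore gives
\begin{align}
\Ex\Delta(\F)\le2n\log\big(3(\bar k+1)\big)+4n\log(8\bar k+17),
\end{align}
as required.
\end{IEEEproof}

We can now prove the main result.

\begin{thm} \label{thm:main}
Let $\F\sim\{p_e\}$ have independent edges with arbitrary probabilities, let $k$ be any budget, and let $0<\varepsilon<1$. Put $\Lambda=H(\F)-\Gamma(\F,k)$.
\begin{enumerate}
\item[(a)] For directed graphs on $[n]$,
\begin{align}
|\log M(\F,k,\varepsilon)-\Lambda|\le C_\varepsilon\,n\log(2+\bar k),\qquad |\ell(\F,k)-\Lambda|\le C\,n\log(2+\bar k).
\end{align}
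In particular, for every $0\le D\le1$,
\begin{align}
\left|R_n^\F(D,\varepsilon)-\frac{H(\F)-\Gamma(\F,\lfloor Dn\rfloor)}{n^2}\right|\le C_\varepsilon\,\frac{\log(2+Dn)}{n}.
\end{align}
\item[(b)] For $N$ bits and an arbitrary family of $m$ lines,
\begin{align}
|\log M(\F,k,\varepsilon)-\Lambda|\le C_\varepsilon\big(m\log N+\sqrt N\big),\qquad |\ell(\F,k)-\Lambda|\le C\,m\log N.
\end{align}
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Write $\bar\jmath=\Ex\jmath(\F)$, $\bar\Delta=\Ex\Delta(\F)$ and $K=\sum_v\log(k_v+1)\le m\log(1+\bar k)$. By Lemma \ref{lem:mean}, $\Lambda-2m\le\bar\jmath\le\Lambda$. So it is enough to compare $\log M$ and $\ell$ with $\bar\jmath$.

\emph{Achievability.} Draw codewords $\HH_1,\HH_2,\ldots$ independently from the distribution $Q$ of Lemma \ref{lem:cover}. Put
\begin{align}
y=\bar\jmath+\sqrt{3N/\varepsilon}+3\bar\Delta/\varepsilon.
\end{align}
By the inequalities of Chebyshev and Markov, $Q(B(\F))\ge\ee^{-y}$ with probability at least $1-2\varepsilon/3$. In particular $y\ge0$. On this event, the first $\lceil\ee^y\log(3/\varepsilon)\rceil$ codewords all miss $B(\F)$ with probability at most $\varepsilon/3$. So some realization of them fails with probability at most $\varepsilon$, and
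\begin{align} \label{eq:ach1}
\log M(\F,k,\varepsilon)\le y+\log\big(1+\log(3/\varepsilon)\big).
\end{align}

For variable length, let $i(\G)$ be the index of the first codeword in $B(\G)$. It is geometric with mean $1/Q(B(\G))$, so $\Ex\log i(\F)\le\bar\jmath+\bar\Delta$. Fix a realization of the codewords for which this bound holds, and delete repetitions. Then $i\le2^N$. Comparing the law of $i(\F)$ with the distribution proportional to $1/i$ on $\{1,\ldots,2^N\}$ gives
\begin{align} \label{eq:ach2}
\ell(\F,k)\le H(i(\F))\le\bar\jmath+\bar\Delta+\log(1+N).
\end{align}

\emph{Converse.} Let $\mathfrak{C}$ be a codebook with failure probability at most $\varepsilon$, and put $y'=\bar\jmath-\sqrt{2N/(1-\varepsilon)}$. By Chebyshev's inequality and Lemma \ref{lem:ball},
\begin{align}
\frac{1-\varepsilon}2\le\Pr\big(B(\F)\cap\mathfrak{C}\ne\emptyset,\ \jmath(\F)\ge y'\big)\le\sum_{\HH\in\mathfrak{C}}\ \sum_{\G\in B(\HH)}P(\G)\,\ee^{\jmath(\G)-y'}\le|\mathfrak{C}|\,\ee^{K-y'}.
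\end{align}
Hence
\begin{align} \label{eq:con1}
\log M(\F,k,\varepsilon)\ge y'-K+\log\frac{1-\varepsilon}2.
\end{align}

For variable length, let $g(\G)\in B(\G)$ for all $\G$, and let $P_g$ be the law of $g(\F)$. Lemma \ref{lem:ball} gives $\Ex\big[P_g(g(\F))\,\ee^{\jmath(\F)}\big]\le\ee^K$. By Jensen's inequality $\bar\jmath-H(g(\F))\le K$, and so
\begin{align} \label{eq:con2}
\ell(\F,k)\ge\bar\jmath-K.
\end{align}
Both parts follow from \eqref{eq:ach1}, \eqref{eq:ach2}, \eqref{eq:con1}, \eqref{eq:con2} and the bounds on $\bar\Delta$ in Lemma \ref{lem:cover}. For part (a), recall that $m=2n$ and $\sqrt N=n$.
\end{IEEEproof}

\begin{rem}
The formula is easy to evaluate. Deleting an edge $e$ from $\F_Y$ lowers $W$ by at most $w_e^+$, so the Efron--Stein inequality gives $\mathrm{Var}\,W\le\pi^2N/6$. For directed graphs, one sample of the weights and one bipartite matching computation thus determine $\Gamma$ with a standard deviation of $O(n)$.
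\end{rem}

We next compare the theorem with Shannon's formula $I(\F,k)=H(\F)-\Gamma_0(\F,k)$. The lower bound below is a simple contention resolution argument in the sense of \cite{cvz}.

\begin{cor} \label{cor:shannon}
In the directed setting, suppose that $k_v\ge k_0\ge1$ for all $v$. Then
\begin{align} \label{eq:ratio}
\Big(1-\frac2{\sqrt{k_0}}\Big)\Gamma_0(\F,k)\le\Gamma(\F,k)\le\Gamma_0(\F,k).
\end{align}
Consequently, for $1/n\le D\le1$,
\begin{align} \label{eq:dense}
\big|R_n^\F(D,\varepsilon)-n^{-2}I(\F,\lfloor Dn\rfloor)\big|\le\frac{C_\varepsilon}{\sqrt{Dn}}.
\end{align}
\end{cor}
\begin{IEEEproof}
Let $\delta_e$ be the probability that $e$ belongs to the heaviest $k$-matching. The vector $\delta$ is feasible in \eqref{eq:gamma0}. Since $w_e$ decreases in $Y_e$, the expected contribution of $e$ is at most $\Ex[w_e\one(Y_e<\delta_e)]=H_b(\delta_e)$. This proves the upper bound.

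Conversely, let $\delta$ be optimal in \eqref{eq:gamma0}, and let $\Z=\{e:Y_e<\delta_e\}\subseteq\F$. Its expected weight is $\Gamma_0$. On each line $v$ mark a uniformly random set of $(T_\Z(v)-k_v)^+$ edges of $\Z$. The unmarked edges form a $k$-matching. Condition on a value $Y_e<\delta_e$, and let $v\ni e$. Then $T_\Z(v)=1+X$, where $X$ has mean and variance at most $k_v$. So $e$ is marked on $v$ with probability
\begin{align}
\Ex\frac{(1+X-k_v)^+}{1+X}\le\frac{1+\Ex(X-\Ex X)^+}{k_v+1}\le\frac{1+\sqrt{k_v}/2}{k_v+1}\le\frac1{\sqrt{k_v}}.
\end{align}
Each edge lies on two lines, which gives the lower bound. Finally, \eqref{eq:dense} follows from \eqref{eq:ratio}, Theorem \ref{thm:main} and $\Gamma_0\le n^2\log2$.
\end{IEEEproof}

The last result treats Erd\H{o}s--R\'enyi graphs. Part (a) shows that Shannon's formula fails for sparse graphs. Part (b) shows that the order $n^{-1/2}$ in \eqref{eq:dense} is attained. Part (c) shows that the order of the error in Theorem \ref{thm:main}(a) is attained when $k$ is large.

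\begin{cor} \label{cor:er}
In the directed setting, let all edges have probability $p$ and all lines have budget $k$. Fix $\varepsilon$, and write $M=M(\F,k,\varepsilon)$ and $I=I(\F,k)$.
\begin{enumerate}
\item[(a)] If $p=c/n$ for a fixed $c>0$ and $k=1$, then
\begin{align}
\log M=\big(c-\nu(c)+o(1)\big)\,n\log n,\qquad I=\big((c-1)^++o(1)\big)\,n\log n.
\end{align}
Here $c-\nu(c)>(c-1)^+$ for every $c$, and $1-\nu(1)=0.4559\ldots$
\item[(b)] If $0<p<1/2$ is fixed and $k=\lfloor pn\rfloor$, then $I=O(n)$, whereas
\begin{align}
\log M=(1+o(1))\sqrt{\frac{p(1-p)}{2\pi}}\,\log\Big(\frac{1-p}p\Big)\,n^{3/2}.
\end{align}
\item[(c)] If $p=1/2$ and $1\le k\le n/4$, then $\log M-\Lambda\ge\frac n2\log k-4n+\log(1-\varepsilon)$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
See Appendix \ref{app:er}.
\end{IEEEproof}

\section{Summary} \label{sec:summary}

We have determined the rate-distortion function of random directed graphs with independent edges under the local distortion measure, with an error of $O(n\log(2+\bar k))$ in the description length. The saving over lossless compression is the value of a random matching problem. Mutual information describes the same problem with averaged constraints, and the two savings are asymptotically equal when all budgets are large. The main tool is Lemma \ref{lem:unique}, which lets a code adapt its multipliers to the graph at the price of describing one degree sequence.

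Several questions remain. At bounded mean degree our error is of order $n$, so the linear term, whose lossless counterpart is the subject of \cite{da}, is not determined. Undirected graphs are covered by Theorem \ref{thm:main}(b), but its error $O(n\log n)$ is too large at bounded mean degree. A sharper result would have to account for odd cycles. Our codes are obtained by random selection and use the source distribution, and we have not considered efficiency, universality or dependent edges. Finally, the weight that edge $e$ contributes in \eqref{eq:primal} exceeds $t$ with probability $D_e(t)$, the distortion of that edge at slope $t$. This suggests a formula for larger alphabets, which we have not proved.

\appendix

\subsection{Proof of Lemma \ref{lem:rounding}} \label{app:rounding}

\emph{Part (a).} We first record a fact in one variable. If $a(t)=\sum_ja_jt^j$ has non-negative coefficients and only real roots, then for every integer $l\ge0$,
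\begin{align} \label{eq:univariate}
\inf_{t>0}\frac{a(t)}{t^l}\le3(l+1)\,a_l.
\end{align}
Indeed, the coefficients are log-concave and have no internal zeros. If $a_l=0$, they are supported on one side of $l$, and the infimum is zero. If $l=0$, let $t\to0$. Otherwise there is $\rho>0$ with $a_j\le a_l\rho^{j-l}$ for all $j$. Taking $\rho t=l/(l+1)$ and summing the geometric series gives $a(t)/t^l\le a_l(1+1/l)^l(l+1)$.

Let $\Z\sim\{z_e\}$. On each line with $T_z(v)<k_v$, add independent Bernoulli variables of total mean $k_v-T_z(v)$. Let $X_v$ be $T_\Z(v)$ plus the variables added on $v$, so that $\Ex X_v=k_v$. A graph of positive probability that is compatible with the event $X=k$ is faithful to $z$. It is therefore enough to show that $\Pr(X=k)\ge\gamma$.

The polynomial $f(t)=\Ex\prod_vt_v^{X_v}$ is a product of factors $1-z_e+z_et_ut_v$, where $u$ and $v$ are the row and the column of $e$, and of real linear factors in single variables. Suppose that the row variables lie in the upper half-plane and the column variables in the lower half-plane. Then $t_ut_v\notin(-\infty,0]$, so no factor vanishes. Thus $f$ is stable after a change of sign of the column variables.

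Number the lines $1,\ldots,m$. Put $f_0=f$, and let $f_j$ be the coefficient of $t_j^{k_j}$ in $f_{j-1}$. By Lemma \ref{lem:stable}, each $f_j$ is zero or is stable after the same change of sign. Define
\begin{align}
c_j=\inf_{t>0}\ f_j(t)\prod_{i>j}t_i^{-k_i}.
\end{align}
For fixed positive $t_{j+1},\ldots,t_m$, the polynomial $f_{j-1}$ in $t_j$ has non-negative coefficients, and by Lemma \ref{lem:stable} it is zero or has only real roots. So \eqref{eq:univariate} gives $c_j\ge c_{j-1}/(3(k_j+1))$. Jensen's inequality and $\Ex X=k$ give $c_0\ge1$. Since $c_m=\Pr(X=k)$, the claim follows.

\emph{Part (b).} Set $x_e=z_e$ on the edges with $z_e\in\{0,1\}$ and discard them. So assume that $0<z_e<1$ for all $e$. Let $\mathcal{U}$ be the space of vectors of the form $u_e=\sum_{v\ni e}\mu_v$ with $\mu\in\mathbb{R}^V$, and let $m'\le m$ be its dimension. Take independent standard logistic variables $w'_e$, and put $\tau_e=\log\frac{z_e}{1-z_e}+w'_e$. Consider the dual linear programs
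\begin{align}
\max\big\{\langle\tau,x\rangle:\ x\in[0,1]^E,\ T_x=T_z\big\}=\min_{u\in\mathcal{U}}\ \sum_e\big(u_ez_e+(\tau_e-u_e)^+\big).
\end{align}
The function on the right is piecewise linear and coercive. So it has a minimizer $u$ that is determined by $m'$ independent equations $u_e=\tau_e$, $e\in J$. Almost surely $u_e\ne\tau_e$ outside $J$. By complementary slackness, an optimal $x$ satisfies
\begin{align} \label{eq:signs}
x_e=\one(\tau_e>u_e)\qquad\text{for all }e\notin J.
\end{align}

For each set $J$ of $m'$ edges whose coordinates are independent on $\mathcal{U}$, let $\mathcal{X}_J$ be the set of $x\in[0,1]^E$ with $T_x=T_z$ that are zero-one outside $J$. These vectors are faithful. They are determined by their values outside $J$, since a vector supported on $J$ and orthogonal to $\mathcal{U}$ is zero.

Fix such a $J$ and a vector $x\in\mathcal{X}_J$. Condition on values $(w'_e)_{e\in J}$ with $|w'_e|\le\log(4N)$. They determine the vector $u\in\mathcal{U}$ that agrees with $\tau$ on $J$. Write $\omega_e=z_e^{x_e}(1-z_e)^{1-x_e}$. The conditional probability of \eqref{eq:signs} is
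\begin{align}
\prod_{e\notin J}\frac{\omega_e\,\ee^{-u_ex_e}}{1-z_e+z_e\ee^{-u_e}}\le\prod_{e\notin J}\omega_e\,\ee^{-u_e(x_e-z_e)}=\prod_{e\notin J}\omega_e\prod_{e\in J}\ee^{\tau_e(x_e-z_e)}.
\end{align}
The inequality uses the convexity of the exponential, and the equality uses $\langle u,x-z\rangle=0$. For $e\in J$ we have
\begin{align}
\ee^{\tau_e(x_e-z_e)}=\omega_e\,\ee^{H_b(z_e)}\,\ee^{w'_e(x_e-z_e)}\le8N\omega_e.
\end{align}
So the conditional probability is at most $(8N)^m\omega(x)$.

With probability at least $1/2$, all edges satisfy $|w'_e|\le\log(4N)$. Almost surely \eqref{eq:signs} holds for some pair $(J,x)$. The union bound gives
\begin{align}
\frac12\le(8N)^m\sum_J\sum_{x\in\mathcal{X}_J}\omega(x).
\end{align}
There are at most $N^m$ sets $J$, so one of them satisfies the claim.

\subsection{Proof of \eqref{eq:mass}} \label{app:mass}

We use symmetrization with a second sample, as in \cite{vc}. Let $Y'$ be an independent copy of $Y$, and put
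\begin{align}
A_\lambda=\big|\{e:Y_e<D_e(\lambda_e)\}\big|,\qquad A'_\lambda=\big|\{e:Y'_e<D_e(\lambda_e)\}\big|.
\end{align}
The multiplier $\lambda=\lambda^\F$ depends only on $\F$. Hence $\Ex[A'_\lambda\mid\F]=\sum_eD_e(\lambda_e)$. By \eqref{eq:z}, \eqref{eq:kkt} and $q_e\le1/2$,
\begin{align}
\Ex[A_\lambda\mid\F]=\sum_{e\in\F}\frac{D_e(\lambda_e)}{p_e}\le2\sum_ez_e\le\sum_vk_v=2n\bar k.
\end{align}
It is thus enough to prove that $\Ex\max_\lambda(A'_\lambda-4A_\lambda)\le15n$, the maximum being over all multipliers.

Condition on the unordered pairs $\{Y_e,Y'_e\}$. Their orders are then decided by independent fair coins, and the non-increasing functions
\begin{align}
f_e(t)=\one(Y_e<D_e(t))+\one(Y'_e<D_e(t))
\end{align}
are fixed. The pair $(A_\lambda,A'_\lambda)$ depends on $\lambda$ only through the vector $f(\lambda)$. For a fixed such vector, the conditional mean of $2^{(A'_\lambda-4A_\lambda)/2}$ is a product over the edges. An edge with $f_e(\lambda_e)=1$ contributes $(\sqrt2+\frac14)/2\le(11/12)^2$, and an edge with $f_e(\lambda_e)=2$ contributes $\sqrt2/4\le(11/12)^4$. So the mean is at most $(11/12)^{\sum_v\kappa_v}$, where $\kappa=T_{f(\lambda)}$.

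By Lemma \ref{lem:unique}, each $\kappa$ arises from at most one vector $f(\lambda)$. Therefore
\begin{align}
\Ex\max_\lambda2^{(A'_\lambda-4A_\lambda)/2}\le\sum_{\kappa\in\{0,1,\ldots\}^{2n}}(11/12)^{\sum_v\kappa_v}=12^{2n}.
\end{align}
Jensen's inequality now gives $\Ex\max_\lambda(A'_\lambda-4A_\lambda)\le4n\log_212\le15n$.

\subsection{Proof of Corollary \ref{cor:er}} \label{app:er}

Write $\theta=\log\frac{1-p}p$. By symmetry and concavity, $\Gamma_0=n^2H_b(\min\{p,k/n\})$, which gives the statements about $I$. By Theorem \ref{thm:main}, in parts (a) and (b) it is enough to evaluate $\Lambda$. Recall that $\Lambda$ is the expected least weight of a set $\K\subseteq\F$ with $T_{\F\setminus\K}\le k$.

\emph{Part (a).} Every edge of $\F$ has weight at least $\theta=\log n+O(1)$. By \eqref{eq:logistic}, $\Ex\sum_{e\in\F}(w_e-\theta)=-n^2\log(1-p)=O(n)$. So $\Lambda=\theta\,\Ex\min|\K|+O(n)$. Theorem \ref{thm:ks} gives $\Ex\min|\K|=(c-\nu(c)+o(1))n$. A matching has at most one edge in each non-empty row, so $\nu(c)\le1-\ee^{-c}<\min\{c,1\}$. For $c=1$ we have $\alpha=\beta=0.56714\ldots$, which gives the numerical value.

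\emph{Part (b).} Let $x_v=(T_\F(v)-k)^+$. The condition on $\K$ is $T_\K\ge x$. Let $X_1$ and $X_2$ be the sums of $x_v$ over the rows and over the columns. Each is a sum of $n$ independent terms, and $\Ex x_v^2=O(n)$. Hence $\Ex\max\{X_1,X_2\}=\Ex X_1+O(n)$, and the central limit theorem gives
\begin{align}
\Ex X_1=(1+o(1))\sqrt{\frac{p(1-p)}{2\pi}}\;n^{3/2}.
\end{align}
Since $|\K|\ge X_1$, we have $\Lambda\ge\theta\,\Ex X_1$.

For the upper bound fix $0<\eta<p$, and call $e$ \emph{cheap} if $p-\eta<Y_e<p$. By Hoeffding's inequality and the union bound, the following hold with probability $1-o(n^{-4})$:
\begin{itemize}
\item $x_v\le n^{2/3}$ for all $v$;
\item every line contains at least $\eta n/2$ cheap edges;
\item every submatrix with at least $\eta n$ rows and $\eta n$ columns contains at least $\eta^3n^2/2$ cheap edges.
\end{itemize}
If one of these fails, take $\K=\F$. By the Cauchy--Schwarz inequality this contributes $o(1)$ to $\Lambda$.

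Otherwise, let $\K_0$ be a maximal set of cheap edges with $T_{\K_0}\le x$, and call a line \emph{short} if $T_{\K_0}(v)<x_v$. Every cheap edge in a short row and a short column belongs to $\K_0$, and $|\K_0|\le n^{5/3}$. So for large $n$ there are fewer than $\eta n$ short rows or fewer than $\eta n$ short columns. By Cauchy--Schwarz,
\begin{align}
|\K_0|\ge\min\{X_1,X_2\}-\Big(\eta n\sum_vx_v^2\Big)^{1/2}.
\end{align}
Adding at most $X_1+X_2-2|\K_0|$ cheap edges on the short lines gives a set $\K$ with $T_\K\ge x$ and
\begin{align}
|\K|\le\max\{X_1,X_2\}+\Big(\eta n\sum_vx_v^2\Big)^{1/2}.
\end{align}
The right-hand side has mean $\Ex X_1+O(\sqrt\eta\,n^{3/2})+O(n)$. Each cheap edge has weight at most $\log\frac{1-p+\eta}{p-\eta}$. Let $n\to\infty$ and then $\eta\to0$.

\emph{Part (c).} Here $\theta=0$, so for every $\G$ and $\lambda$,
\begin{align}
L_\G(\lambda)=\sum_e\Big(\frac kn\lambda_e+\log(1+\ee^{-\lambda_e})\Big)\ge n^2H_b(k/n).
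\end{align}
Lemma \ref{lem:mean} gives $\Lambda\le n^2(\log2-H_b(k/n))+4n$. On the other hand, the row constraints and Stirling's formula give
\begin{align}
|B(\HH)|\le\bigg(\sum_{j\le k}\binom nj\bigg)^n\le\bigg(\frac32\binom nk\bigg)^n\le\ee^{n^2H_b(k/n)}\,k^{-n/2}.
\end{align}
The balls around the codewords must cover at least $(1-\varepsilon)2^{n^2}$ graphs, and the claim follows.

\end{document}
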